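# From Linear to Arbitrary Predictors: Post-Hoc Causal Feature Identification via Oriented Sensitivity Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the sensitivities of a trained model separate its causal inputs from its spurious ones when the model is not linear? Vlontzos et al. (2026) proved that their Normalised Sensitivity Ratio (NSR) does so for linear predictors, Gaussian data and at least three environments in non-degenerate position. We remove these restrictions within the same regime, where causal marginals are stable and spurious marginals move. Our **Oriented Sensitivity Ratio (OSR)** records the direction of each feature swap as well as its effect. It identifies the partition exactly from two environments, for arbitrary distributions and every measurable predictor that responds to the shifted features. For shifts ordered by likelihood ratio we determine the worst-case margin over all predictors. It equals $2\Phi(\varepsilon/2)-1$ for a Gaussian shift of $\varepsilon$ standard deviations. Under a second-moment condition, $O(\varepsilon^{-2}\log p)$ samples classify all $p$ features. This rate is minimax optimal, whereas independent unsigned swaps require order $\varepsilon^{-4}\log p$. A change of statistic is unavoidable: among smooth predictors of polynomial growth, the NSR theorem holds only for affine ones.

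## 1 Introduction

A laboratory alarm fires when two readings both exceed their usual medians. One is a biomarker. The other is an instrument channel whose offset differs between sites. An auditor replaces each reading in turn by a value from the home site and asks whether the average effect on the alarm varies across sites. The audit gives the wrong answer twice. Replacing the instrument channel flips its comparison half of the time at every site, so that channel looks stable. Replacing the biomarker matters only when the instrument channel is high, so the biomarker looks unstable. More data and more sites do not help.

This audit is the Normalised Sensitivity Ratio of Vlontzos, Papanastasiou, Kainz and Tsaftaris (2026). Their Theorem 4.1 shows that it is exact for linear predictors in a linear Gaussian structural causal model (SCM), given $K\ge3$ environments at unequal distances from a reference. For nonlinear predictors they give experimental evidence only. We ask whether a sensitivity ratio can be exact for every predictor, and how far a predictor can weaken its signal. The **Oriented Sensitivity Ratio** answers both questions. It compares the sensitivity carried by swaps that lower a feature with the sensitivity carried by swaps that raise it. There are four contributions.

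*(i) Exact identification for every predictor.* OSR vanishes precisely on the causal features (Theorem 4.1). The predictor may be discontinuous and contain any interactions. The features may have any distribution, each spurious marginal may change in its own way, and two environments suffice.

*(ii) A sharp margin.* When the two marginals are ordered by likelihood ratio, OSR is at least one minus twice their equal error rate, whatever the predictor. This bound is sharp. For general shifts, weighting by sensitivity preserves at least a tenth of the total variation distance (Theorem 4.1).

*(iii) Optimal sample size.* We give a test whose false positive guarantee needs no moment assumption. With a second-moment condition it recovers the partition at the minimax rate (Theorem 4.2).

*(iv) The limits of unoriented statistics.* The NSR theorem extends to no smooth nonlinear predictor of polynomial growth. For predictors that cross each level at most $L$ times along each coordinate, rules that see only model outputs need exactly $L+1$ distinct environments (Theorem 4.3).

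## 2 Related Work

**Invariant learning.** Invariant Causal Prediction (ICP; Peters et al., 2016) and Invariant Risk Minimization (IRM; Arjovsky et al., 2019) use several environments to select or fit a predictor. Recent work recovers causal parents by mixed-integer programming (Zhang et al., 2026) and causal graphs from two auxiliary environments (Montagna and Locatello, 2026). These results do not concern the sensitivities of a given model. For that problem, the strongest identification theorem we know is that of Vlontzos et al. (2026), whose regime we adopt.

**Sensitivity and shift detection.** Feature replacement underlies permutation importance (Breiman, 2001) and model reliance (Fisher et al., 2019). Shifts can be detected from inputs or outputs (Rabanser et al., 2019), from conditional distributions (Kulinski et al., 2020), or from attributions (Mougan et al., 2023). In the present regime an ordinary two-sample test on each raw marginal also determines the partition, and we do not claim that fact as new. Such a test says nothing about the model. Our subject, as for NSR, is a score in which a swap counts only to the extent that it changes the prediction.

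**Stochastic orders and weighted rank statistics.** OSR combines weighted Mann–Whitney and Kolmogorov–Smirnov functionals. Baranovski (2026) studies an AUC whose pairs are weighted by increments of a monotone function. Under likelihood ratio order, the sign of our Mann–Whitney term follows from the bivariate characterisation of Shanthikumar and Yao (1991), whose symmetrisation we use. To our knowledge, the lower bounds uniform over predictors (Lemmas 2 and 3) are new.

**Classical tools.** We use the decomposition of $L^1$ metrics into cuts (Deza and Laurent, 1997), the energy distance (Székely and Rizzo, 2013), variation diminution (Karlin, 1968) and the theorem of Hobby and Rice (1965). The finite-sample arguments use self-normalisation under sign symmetry (Efron, 1969), majority voting, and a Fano-type argument in the style of Birgé (2005).

## 3 Problem Setup

**The setting.** There are $K\ge2$ environments, one of which is the reference $r$. The features are split into an unknown causal set $\mathcal C$ and a spurious set $\mathcal S=[p]\setminus\mathcal C$. The law of $X_j$ in environment $e$ is $P_j^e$. The trained predictor is a fixed Borel function $\hat f:\mathbb R^p\to\mathbb R$. We write $\hat f(z,t)$ for its value with $t$ in coordinate $j$ and $z$ elsewhere. We set $0/0=0$, and $\Phi$ is the standard normal distribution function.

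**Data-generating process.**

**Definition 1 (Structured-shift SCM).** In environment $e$,
$$Y=g(X_{\mathcal C},\zeta),\qquad X_{\mathcal S}=g_e(X_{\mathcal C},Y,\xi).$$
Here $X_{\mathcal C},\zeta,\xi$ are independent, their laws do not depend on $e$, and $g,g_e$ are measurable.

The *linear SCM* of Vlontzos et al. is the special case
$$X_{\mathcal C}\sim\mathcal N(\mu_C,\Sigma_C),\qquad Y=w_C^\top X_{\mathcal C}+\zeta,\qquad X_{\mathcal S}=\Gamma X_{\mathcal C}+\beta_e\mathbf 1+\xi,$$
with centred Gaussian $\zeta$ and $\xi\sim\mathcal N(0,\sigma_S^2I)$. In statements about this model we take both classes non-empty, $\Sigma_C\succ0$ and $\sigma_S>0$. The standardised shift of $j\in\mathcal S$ is $\varepsilon_j(e)=|\beta_e-\beta_r|/\operatorname{sd}(X_j)$, with the standard deviation taken within an environment.

**What NSR measures.** Draw $X$ from environment $e$ and, independently, $T'\sim P_j^r$. Set
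$$\mathrm{CSR}_j(e)=\mathbb E|\hat f(X_{-j},T')-\hat f(X)|.$$
Then $\mathrm{NSR}_j$ is the squared coefficient of variation of $\mathrm{CSR}_j(e)$ over $e\ne r$. We call a schedule $(\beta_e)$ *non-degenerate* if the numbers $|\beta_e-\beta_r|$, $e\neq r$, are not all equal. The NSR theorem states that $\mathrm{NSR}_j=0\iff j\in\mathcal C$ in the linear SCM, provided the schedule is non-degenerate and $\hat f$ is affine with non-zero weights.

**What OSR measures.** A *swap* for $(j,e)$ consists of three independent draws: a background $Z$ distributed as $X_{-j}$ in the reference environment, an outgoing value $T\sim P_j^e$, and an incoming value $T'\sim P_j^r$. Its sensitivity is
$$D=\rho\bigl(\hat f(Z,T),\hat f(Z,T')\bigr).$$
By default $\rho(a,b)=|a-b|$. Theorem 4.1 and Theorem 4.2(i)–(ii) also allow the clipped version $\rho(a,b)=\min(|a-b|,1)$, for which all moments exist.

The direction of a swap is read by the family $\mathcal O$ of *orientations*
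$$o_*(s,t)=\operatorname{sgn}(s-t),\qquad o_u(s,t)=\mathbf 1\{s>u\}-\mathbf 1\{t>u\}\quad(u\in\mathbb R).$$
Thus $o_u$ records direction only for swaps that cross the threshold $u$. Define
$$\mathrm{OSR}_j(e)=\sup_{o\in\mathcal O}\frac{|\mathbb E[D\,o(T,T')]|}{\mathbb E[D]},\qquad \mathrm{OSR}_j=\max_{e\ne r}\mathrm{OSR}_j(e).\tag{1}$$

**Weight invariance.** For a linear predictor the denominator in (1) is $\mathrm{CSR}_j(e)$, and the weight $|\hat w_j|$ cancels from the ratio. In general, the threshold part of (1) is the Kolmogorov distance between the *sensitivity-weighted laws*
$$\tilde P(A)=\frac{\mathbb E[D\,\mathbf 1_A(T)]}{\mathbb E D},\qquad \tilde Q(A)=\frac{\mathbb E[D\,\mathbf 1_A(T')]}{\mathbb E D}.\tag{2}$$

**Measuring a shift.** For probability measures $P,Q$, put
$$\mu=\tfrac12(P+Q),\qquad h=\frac{dP}{d\mu}-1,\qquad \tau=\mathrm{TV}(P,Q)=\int|h|\,d\mu .$$
The pair is *likelihood-ratio ordered* if $h$ has a monotone version. Examples are translates of a log-concave density and members of a one-parameter natural exponential family. Finally, let
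$$\gamma(P,Q)=\sup\Bigl\{\textstyle\int\psi\,dP-\int\psi\,dQ:\ 0\le\psi\le1,\ \int\psi\,dP+\int\psi\,dQ=1\Bigr\}.\tag{3}$$
This is one minus twice the best equal error rate for testing $P$ against $Q$ from one observation.

**Practical computation.** A swap uses one record from environment $e$, two reference records and two forward passes. The empirical supremum over $u$ is found by sorting. Labels are not used.

## 4 Theoretical Analysis

We treat identification, finite samples, the failure of unoriented statistics, and the comparison with other detection criteria, in that order. Appendix A contains the full proofs. Three conditions are used.

**Assumption 1 (Marginal Causal Stability).** $P_j^e=P_j^r$ for all $j\in\mathcal C$ and all $e$.

**Assumption 2 (Non-zero Shifts).** Each $j\in\mathcal S$ has an environment $e$ with $P_j^e\neq P_j^r$.

**Assumption 3 (Faithfulness).** For all $(j,e)$ we have $\mathbb ED<\infty$, and $\mathbb ED>0$ if $P_j^e\ne P_j^r$.

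Assumption 1 follows from Definition 1. In the linear SCM, positivity in Assumption 3 says only that $\hat f$ is not almost everywhere equal to a function of the other coordinates. The hypotheses of the NSR theorem imply all three assumptions.

### 4.1 Identification

**Theorem 4.1 (OSR Identification).** *Let $K\ge2$, let $\hat f$ be any Borel predictor, and suppose Assumptions 1–3 hold. Then:*

*(i) $j\in\mathcal C\Rightarrow\mathrm{OSR}_j=0$.*

*(ii) $j\in\mathcal S\Rightarrow\mathrm{OSR}_j>0$.*

*Moreover, let $P=P_j^e$ and $Q=P_j^r$ be different.*

*(iii) **Sharp margin.** If $P,Q$ are likelihood-ratio ordered, then*
$$\mathrm{OSR}_j(e)\ \ge\ \gamma(P,Q)\ \ge\ \tau/2 .$$
*If they also have continuous positive densities, the infimum of $\mathrm{OSR}_j(e)$ over predictors with $0<\mathbb ED<\infty$ equals $\gamma(P,Q)$. In the linear SCM,*
$$\inf_{\hat f}\ \mathrm{OSR}_j(e)=2\Phi\bigl(\varepsilon_j(e)/2\bigr)-1 .$$

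*(iv) **General margin.** Always $\mathrm{TV}(\tilde P,\tilde Q)\ge\tau/10$. Suppose each of $\{h>\tau/10\}$ and $\{h<-\tau/10\}$ is, up to a $\mu$-null set, a finite union of intervals with at most $k$ finite endpoints, a single point counting twice. Then*
$$\mathrm{OSR}_j(e)\ge\frac{\tau}{10k}.$$

For two Gaussians with any means and any positive variances, the log-likelihood ratio has degree at most two, so $k=2$ is admissible.

*Proof sketch.* For a causal feature, $T$ and $T'$ are exchangeable given $Z$, so every numerator in (1) vanishes. For a spurious feature, the predictor enters only through the pseudometric $d(s,t)=\mathbb E\rho(\hat f(Z,s),\hat f(Z,t))$. Symmetrisation gives
$$\mathbb E[D\,o(T,T')]=\iint d(s,t)\,o(s,t)\,\bigl(h(s)-h(t)\bigr)\,\mu(ds)\mu(dt).$$
An arbitrary symmetric weight could concentrate on pairs with $h(s)\approx h(t)$ and hide the shift. The triangle inequality prevents this, which yields (iv) and hence (ii). For (iii) we decompose $d$ into cuts and reduce the bound for one cut to an inequality in four variables. See Appendix A.1.

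**Interpretation.** In the NSR theorem the model drops out because a coefficient cancels. No such cancellation exists for a nonlinear model, and (iii)–(iv) replace it by a floor that holds for all models at once. The score also bounds the effect of the shift on predictions. Under likelihood ratio order, with the default $\rho$,
$$\bigl|\mathbb E[\hat f(Z,T)-\hat f(Z,T')]\bigr|\le \mathrm{OSR}_j(e)\,\mathbb ED .\tag{4}$$

The proof of (ii) is not specific to the real line. This gives the following extension.

**Corollary 1 (Tagged features).** *Attach a tag $W\in\mathbb R^q$ to each swapped value, so that $P_j^e$ is a law for $(X_j,W)$ and $\hat f$ ignores the tag. Use the orientations $o_u$, $u\in\mathbb R^{1+q}$, with inequalities read coordinatewise. Under Assumption 3, $\mathrm{OSR}_j(e)=0$ if and only if $P_j^e=P_j^r$.*

With $W=Y$, causal features still score zero under Definition 1. A spurious feature is then detected even if only its association with $Y$ changes.

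Alternatively, let $W$ describe the case mix and take $P_j^e(ds,dw)=P^e(X_j\in ds\mid W=w)\,\omega(dw)$. Here $\omega$ is a fixed law, absolutely continuous with respect to the law of $W$ in every environment. If the law of $X_{\mathcal C}$ given $W$ is stable, causal features score zero even though their marginals may move.

### 4.2 Finite-Sample Behaviour

Fix $\alpha\in(0,1)$ and let $B=\lceil8\log(pK/\alpha)\rceil$. From $n=2Bb$ independent records per environment, form $B$ blocks of $b$ independent swaps for each $(j,e)$. Records may be reused for different pairs $(j,e)$. A block *votes* if
$$\sup_{o\in\mathcal O}\Bigl|\sum_{i=1}^bD_i\,o(T_i,T_i')\Bigr|>6\Bigl(\sum_{i=1}^bD_i^2\Bigr)^{1/2}.\tag{5}$$
Put $j$ in $\hat{\mathcal S}$ if, for some $e\neq r$, more than half of its blocks vote.

**Theorem 4.2 (Finite-Sample Recovery).**

*(i) Under Assumption 1, $\mathbb P(\hat{\mathcal S}\subseteq\mathcal S)\ge1-\alpha$ for every $b$ and every predictor.*

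*(ii) Suppose also that each $j\in\mathcal S$ has an environment with $\mathrm{OSR}_j(e)\ge\gamma_0>0$ and $\mathbb ED^2\le\kappa(\mathbb ED)^2<\infty$. If $b\ge1000\kappa/\gamma_0^2$, then $\mathbb P(\hat{\mathcal S}=\mathcal S)\ge1-\alpha$.*

*Conversely, let $p\ge2$, $\alpha\le1/4$ and $\hat f(x)=\sum_jx_j$. Fix a schedule with $\beta_r=0$ and $\max_e|\beta_e|=\varepsilon>0$. Consider any procedure that recovers $\mathcal S$ with probability at least $1-\alpha$ in every linear SCM with this schedule and unit feature variances. Put $\ell=\log((p-1)/\alpha)$.*

*(iii) If it uses $n$ labelled records per environment, then $(K-1)n\ge\ell/(4\varepsilon^2)$.*

*(iv) If it sees only the unsigned sensitivities $D$ of $n$ swaps for each $j$ and $e\ne r$, all mutually independent, then $(K-1)n\ge2\ell/\varepsilon^4$.*

Suppose that in the linear SCM every spurious feature has a standardised shift of at least $\varepsilon\in(0,1]$. Theorem 4.1(iii) then allows $\gamma_0=\varepsilon/3$ for every predictor, so
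$$n=O\bigl(\kappa\,\varepsilon^{-2}\log(pK/\alpha)\bigr)$$
suffices. By (iii) this is optimal for fixed $K$ and fixed $\kappa\geq3$.

The predictor enters only through $\kappa$. Linear predictors satisfy the condition with $\kappa=3$, and whenever $D\le1$ one may take $\kappa=1/\mathbb ED$. Part (iv) applies in particular to NSR computed from independent swaps. Orientation therefore improves the rate even for linear models.

### 4.3 Failure Modes

We now show why the statistic had to change. A *spliced input* takes each of its coordinates from the corresponding coordinate of some record. A population rule is *output-only* if it depends on the data only through the joint law of the values of $\hat f$ at spliced inputs, built from independent records of known environments. NSR is output-only.

For $L\ge1$, let $\mathcal F_L$ be the class of Borel predictors with three properties:

- They have at most polynomial growth.
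- They are not almost everywhere equal to a function of fewer coordinates.
- For all $j,z,v$, the function $t\mapsto\mathbf 1\{\hat f(z,t)>v\}$ agrees almost everywhere with a step function having at most $L$ jumps.

The last property holds with $L=1$ for coordinatewise monotone predictors. It also holds for polynomials of degree at most $L$ and for tree ensembles with at most $L$ split points per feature.

**Theorem 4.3 (Limits of Unoriented Sensitivities).** *Consider the linear SCM with $p\ge2$.*

*(i) **Reversal.** There is a depth-two decision tree and a model with $p=2$ in which, for every non-degenerate schedule with $\beta_r=0$, NSR is positive on the causal feature and zero on the spurious one.*

*(ii) **Rigidity.** Fix $K\ge3$ and a continuously differentiable $\hat f$ of at most polynomial growth. The equivalence $\mathrm{NSR}_j=0\iff j\in\mathcal C$ holds for all $j$, in all linear SCMs with a non-degenerate schedule, if and only if $\hat f$ is affine with non-zero weights.*

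*(iii) **Exact environment count.** Fix a schedule with $M$ distinct values, counting the reference. An output-only rule that recovers $\mathcal C$ for all $\hat f\in\mathcal F_L$ and all linear SCMs with this schedule exists if and only if $M\ge L+1$.*

**Interpretation.** By (ii), linearity in the NSR theorem is a necessary hypothesis among smooth predictors of polynomial growth. By (iii), other output-only rules can handle nonlinear models, but each additional oscillation costs an environment. No finite number of environments covers all decision trees. With the direction of the swap recorded, two environments cover them all.

### 4.4 Relationship to NSR, IRM and ICP

In the linear SCM with $\mu_C=0$, Vlontzos et al. (2026, Proposition 1) compare three detection criteria. NSR needs a non-degenerate schedule. Their single-feature IRM score needs $\operatorname{Var}_e[\beta_e^2]>0$, and their ICP score needs $\operatorname{Var}_e[\beta_e]>0$.

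**Proposition 1.** *In the linear SCM under Assumption 3, OSR detects every spurious feature if and only if $\operatorname{Var}_e[\beta_e]>0$. It therefore detects whenever any of the three criteria holds.*

*Proof.* A spurious marginal in environment $e$ differs from the reference exactly when $\beta_e\ne\beta_r$. If some $\beta_e$ differs, Theorem 4.1(ii) applies. If none does, all swaps are exchangeable and OSR vanishes. Each of the three criteria forces a non-constant schedule. ∎

## 5 Worked Examples

The values below are population calculations. We report no experiments. In both examples the supremum in (1) is attained at $o_*$, by (8) in the appendix.

**Linear predictors.** Write $\varepsilon=\varepsilon_j(e)$. Since $D\,o_*(T,T')=|\hat w_j|(T-T')$, the folded normal mean gives
$$\mathrm{OSR}_j(e)=\frac{\varepsilon}{\frac2{\sqrt\pi}e^{-\varepsilon^2/4}+\varepsilon\operatorname{erf}(\varepsilon/2)}.$$
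Take unit variance and the symmetric schedule $(0,1,-1)$, with the first environment as reference. Then NSR is zero and OSR is about $0.71$. No predictor satisfying Assumption 3 scores below $2\Phi(1/2)-1\approx0.38$. For weak shifts OSR is asymptotic to $\sqrt\pi\,\varepsilon/2$, while $\sqrt{\mathrm{NSR}}=O(\varepsilon^2)$ (Vlontzos et al., 2026, Theorem 4.3).

**The laboratory alarm.** Let $X_1\sim\mathcal N(0,1)$ be causal and let $X_2\sim\mathcal N(\beta_e,1)$ be spurious and independent of it, with $\beta_r=0$. Take $\hat f(x)=\mathbf 1\{x_1>0\}\mathbf 1\{x_2>0\}$. A reference draw is positive with probability $1/2$, so
$$\mathrm{CSR}_1(e)=\tfrac12\Phi(\beta_e),\qquad\mathrm{CSR}_2(e)=\tfrac14 .\tag{6}$$
Thus NSR reverses the classes on every non-degenerate schedule. In contrast, $\mathrm{OSR}_1=0$ and $\mathrm{OSR}_2(e)=2\Phi(|\beta_e|)-1$.

## 6 Conclusion

Drawing the background independently and recording the direction of each swap makes a sensitivity ratio exact for arbitrary predictors and distributions, from two environments. Its worst-case margin is known exactly for ordered shifts with continuous positive densities. In the linear SCM its sample size is optimal in the shift size, the dimension and the error probability.

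Some limits remain. Reading stable features as causal rests on Assumptions 1 and 2, or on their tagged versions. Like permutation importance, OSR evaluates the model at spliced inputs that may be atypical. The sample bound grows when sensitivity is concentrated on rare swaps. We do not claim that its dependence on $\kappa$ and $K$, or the constant $1/10$, is optimal.

## A Supplementary Material

### A.1 Full Proof of Theorem 4.1

We begin with three lemmas on an arbitrary measurable space. Let $P,Q$ be probability measures, with $\mu,h,\tau$ as in Section 3. Then
$$P=(1+h)\mu,\qquad Q=(1-h)\mu,\qquad \int h_+\,d\mu=\int h_-\,d\mu=\tau/2.$$
Let $d$ be a jointly measurable pseudometric with values in $[0,\infty]$. For finite measures write $d(\nu,\nu')=\iint d(s,t)\,\nu(ds)\nu'(dt)$, and write $\mu_A$ for the restriction of $\mu$ to $A$. Assume $m:=d(P,Q)\in(0,\infty)$. Let $\tilde P,\tilde Q$ be the two marginals of $m^{-1}d(s,t)P(ds)Q(dt)$.

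Integrating $d(t,t')\le d(s,t)+d(s,t')$ shows that, for a probability measure $\pi$ and a measure $\nu$ of mass at most one,
$$d(\nu,\nu)\le2\,d(\pi,\nu).\tag{7}$$
Hence $d(P,P)$ and $d(Q,Q)$ are at most $2m$. Expanding $\mu=(P+Q)/2$ gives $m/2\le d(\mu,\mu)<\infty$.

**Lemma 1 (Symmetrisation).** *For bounded measurable $o$ with $o(s,t)=-o(t,s)$,*
$$\iint d(s,t)\,o(s,t)\,P(ds)Q(dt)=\iint d(s,t)\,o(s,t)\bigl(h(s)-h(t)\bigr)\mu(ds)\mu(dt).$$

*Proof.* We have $(1+h(s))(1-h(t))=[1-h(s)h(t)]+[h(s)-h(t)]$. The first bracket is symmetric, so it integrates to zero against the integrable antisymmetric function $d\cdot o$. ∎

**Lemma 2 (A metric weight cannot hide a shift).** *Let $\tau>0$, $\theta=\tau/10$, $U=\{h>\theta\}$ and $V=\{h<-\theta\}$. Then*
$$(\tilde P-\tilde Q)(U)+(\tilde Q-\tilde P)(V)\ge\tau/5 .$$

*Proof.* Lemma 1 with $o(s,t)=\mathbf 1_U(s)-\mathbf 1_U(t)$ gives
$$m(\tilde P-\tilde Q)(U)=2\iint_{U\times U^c}d(s,t)\bigl(h(s)-h(t)\bigr)\mu(ds)\mu(dt).$$
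On $U\times U^c$ we have $h(s)-h(t)\ge(h(s)-\theta)+2\theta\,\mathbf 1_V(t)$.

The measure $(h-\theta)_+\mu$ has mass at least $\tau/2-\theta=4\theta$. Normalising it and applying (7) gives
$$d\bigl((h-\theta)_+\mu,\ \mu_{U^c}\bigr)\ge2\theta\,d(\mu_{U^c},\mu_{U^c}).$$
Therefore
$$m(\tilde P-\tilde Q)(U)\ge4\theta\bigl[d(\mu_{U^c},\mu_{U^c})+d(\mu_U,\mu_V)\bigr].$$
Exchanging $P$ and $Q$ gives
$$m(\tilde Q-\tilde P)(V)\ge4\theta\bigl[d(\mu_{V^c},\mu_{V^c})+d(\mu_V,\mu_U)\bigr].$$

Since $U$ and $V$ are disjoint, the rectangles $U^c\times U^c$, $V^c\times V^c$, $U\times V$ and $V\times U$ cover the product space. The two right-hand sides thus sum to at least $4\theta\,d(\mu,\mu)\ge2\theta m$. ∎

A *cut* is a pseudometric $d_A(s,t)=|\mathbf 1_A(s)-\mathbf 1_A(t)|$. A *mixture of cuts* is the integral of a jointly measurable family of cuts against a $\sigma$-finite measure.

**Lemma 3 (Sharp cut inequality).** *If $d$ is a mixture of cuts, then*
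$$\iint d(s,t)\,|h(s)-h(t)|\,\mu(ds)\mu(dt)\ \ge\ \gamma(P,Q)\,d(P,Q).$$

*Proof.* **Step 1 (one cut).** By Tonelli's theorem it suffices to prove the inequality for every cut $d_A$. Put
$$x=(1+h(s))(1-h(t)),\qquad y=(1-h(s))(1+h(t)).$$
Then $x-y=2(h(s)-h(t))$ and $d_A(P,Q)=\iint_{A\times A^c}(x+y)\,d\mu\,d\mu$. So the left-hand side equals $d_A(P,Q)-2J$, where
$$J=\iint_{A\times A^c}\min(x,y)\,d\mu\,d\mu .$$
Let $\psi$ be admissible in (3), with $\int\psi\,dQ=\eta$ and $\int\psi\,dP=1-\eta$. Its value in (3) is $1-2\eta$, so we may assume $\eta\le1/2$. It remains to prove $J\le\eta\,d_A(P,Q)$.

**Step 2 (four variables).** Put $\psi_1=\psi$, $\psi_0=1-\psi$, $P_k=\psi_kP$ and $Q_k=\psi_kQ$. The measures $P_0,Q_1$ have mass $\eta$, and $P_1,Q_0$ have mass $1-\eta$. Choose $a,b,c,g\in[0,1]$ with
$$P_0(A)=\eta a,\quad Q_0(A)=(1-\eta)b,\quad P_1(A)=(1-\eta)c,\quad Q_1(A)=\eta g .$$
Write
$$a*b=a(1-b)+b(1-a),\qquad \lambda(a,b)=\min\{a(1-b),\,b(1-a)\},$$
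so that $a*b=2\lambda(a,b)+|a-b|$. By bilinearity,
$$d_A(P,Q)=\eta(1-\eta)(a*b+c*g)+\eta^2(a*g)+(1-\eta)^2(b*c).$$

Insert $1=\sum_{k,l}\psi_k(s)\psi_l(t)$ into $J$. The integral of a minimum is at most the minimum of the integrals, so
$$J\le\sum_{k,l\in\{0,1\}}\min\bigl\{P_k(A)Q_l(A^c),\ Q_k(A)P_l(A^c)\bigr\}.$$
Use the first entry for $(k,l)=(0,1)$ and the second for $(1,0)$. This gives
$$J\le\eta(1-\eta)\bigl(\lambda(a,b)+\lambda(c,g)\bigr)+\eta^2(a*g).$$
Subtracting and collecting terms,
$$\eta\,d_A(P,Q)-J\ \ge\ \eta(1-\eta)\bigl[\eta I_1+(1-2\eta)I_2\bigr],$$
where
$$I_1=|a-b|+|c-g|+b*c-a*g,\qquad I_2=b*c-\lambda(a,b)-\lambda(c,g).$$

**Step 3 (both terms are non-negative).** The operation $*$ is 1-Lipschitz in each argument on $[0,1]^2$, so $I_1\ge0$.

Considering $a\le b$ and $a\ge b$ separately shows $\lambda(a,b)\le b(1-b)$. Likewise $\lambda(c,g)\le c(1-c)$. Hence
$$I_2\ge b*c-b(1-b)-c(1-c)=(b-c)^2\ge0.\qquad∎$$

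*Proof of Theorem 4.1.* Fix $(j,e)$ and put $d(s,t)=\mathbb E\,\rho(\hat f(Z,s),\hat f(Z,t))$. We have
$$|a-b|=\int\bigl|\mathbf 1\{a>v\}-\mathbf 1\{b>v\}\bigr|\,dv,$$
$$\min(|a-b|,1)=\frac12\int\bigl|\mathbf 1_{[v,v+1)}(a)-\mathbf 1_{[v,v+1)}(b)\bigr|\,dv .$$
So for either choice of $\rho$, the function $d$ is a mixture of cuts indexed by $(z,v)$. In particular it is a pseudometric. Since $Z,T,T'$ are independent, $\mathbb ED=d(P,Q)$, the numerators in (1) are the integrals in Lemma 1, and the laws (2) are those of Lemma 2.

**Part (i).** If $P=Q$, exchanging $T$ and $T'$ preserves the law of $(Z,T,T')$. It also preserves $D$ and negates $o(T,T')$. Every numerator is therefore zero.

**Parts (ii) and (iv).** Let $P\ne Q$. By Lemma 2, one of $U,V$ has $(\tilde P-\tilde Q)$-measure at least $\tau/10$ in absolute value. So $\mathrm{TV}(\tilde P,\tilde Q)\ge\tau/10$. Distinct probability measures differ on some half-line $(u,\infty)$, and
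$$(\tilde P-\tilde Q)(u,\infty)=\mathbb E[D\,o_u(T,T')]/\mathbb ED.$$
With Assumption 2 this proves (ii). Upper orthants determine a probability measure on $\mathbb R^{1+q}$, so this argument and part (i) also prove Corollary 1.

By monotone limits, $|(\tilde P-\tilde Q)(H)|\le\mathrm{OSR}_j(e)$ for every open or closed upper half-line $H$. Under the endpoint hypothesis, each of $\mathbf 1_U,\mathbf 1_V$ is $\mu$-almost everywhere a constant plus a signed sum of at most $k$ indicators of such half-lines. The measure $\tilde P-\tilde Q$ has total mass zero and is absolutely continuous with respect to $\mu$. Hence $\tau/10\le k\,\mathrm{OSR}_j(e)$.

**Part (iii), lower bound.** If $h$ is monotone, then $o_*(s,t)(h(s)-h(t))$ equals $|h(s)-h(t)|$ up to one global sign. All orientations are bounded by one, so Lemma 1 gives
$$\mathrm{OSR}_j(e)=\frac{\iint d(s,t)\,|h(s)-h(t)|\,\mu(ds)\mu(dt)}{d(P,Q)},\tag{8}$$
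with the supremum attained at $o_*$. Lemma 3 bounds this below by $\gamma(P,Q)$.

With $H=\{h>0\}$, the function $\psi=\frac12\mathbf 1_H+\frac12(1-\mu(H))$ is admissible in (3) and has value $\tau/2$. So $\gamma(P,Q)\ge\tau/2$.

Inequality (4) follows from (8) and Lemma 1 applied to $o(s,t)=\mathbb E[\hat f(Z,s)-\hat f(Z,t)]/d(s,t)$. This function is antisymmetric and bounded by one, once it is set to zero where $d\in\{0,\infty\}$.

**Part (iii), sharpness.** Suppose the densities are continuous and positive, so that $h$ is continuous. By symmetry assume $h$ is non-decreasing. Let $u$ be the median of $\mu$. Then $\mathbf 1_{(u,\infty)}$ is admissible in (3), and
$$\int|h-h(u)|\,d\mu=\int\operatorname{sgn}(t-u)\bigl(h(t)-h(u)\bigr)\mu(dt)=(P-Q)(u,\infty)\le\gamma(P,Q).$$
Take $\hat f(x)=\mathbf 1_A(x_j)$ with $A=[u,u+\delta]$. By (8),
$$\mathrm{OSR}_j(e)=\frac{\iint_{A\times A^c}|h(s)-h(t)|\,d\mu\,d\mu}{\iint_{A\times A^c}(1-h(s)h(t))\,d\mu\,d\mu}.$$
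Divide both integrals by $\mu(A)$ and let $\delta\downarrow0$. The numerator tends to $\int|h-h(u)|\,d\mu$. The denominator tends to $1$, because $\int h\,d\mu=0$.

With the lower bound, this shows that the infimum, $\gamma(P,Q)$ and $(P-Q)(u,\infty)$ coincide. In the linear SCM, $u$ is the midpoint of the two means and this value is $2\Phi(\varepsilon_j(e)/2)-1$. ∎

### A.2 Full Proof of Theorem 4.2

We use the maximal form of Hoeffding's (1963) inequality. For independent uniform signs $\sigma_i$ and real numbers $a_i$,
$$\mathbb P\Bigl(\max_k\Bigl|\sum_{i\le k}\sigma_ia_i\Bigr|>t\Bigl(\sum_ia_i^2\Bigr)^{1/2}\Bigr)\le2e^{-t^2/2}.$$
Within a block, write $R^2=\sum_iD_i^2$.

**Part (i).** Let $j\in\mathcal C$. Condition on all $Z_i$, $T_i^+=\max(T_i,T_i')$ and $T_i^-=\min(T_i,T_i')$. These determine the $D_i$, and $D_i=0$ at ties. By exchangeability, $o(T_i,T_i')=\sigma_i\,o(T_i^+,T_i^-)$ for all $o\in\mathcal O$, with conditionally independent uniform signs $\sigma_i$ (drawn afresh at ties). Thus
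$$\sum_iD_i\,o_u(T_i,T_i')=\sum_i\sigma_iD_i\mathbf 1\{T_i^+>u\}-\sum_i\sigma_iD_i\mathbf 1\{T_i^->u\}.$$
As $u$ varies, each sum on the right runs through partial sums in an order fixed by the conditioning. The sum for $o_*$ is the full sum $\sum_i\sigma_iD_i$.

A vote therefore requires one of two maximal partial sums to exceed $3R$ in absolute value. This has probability at most $4e^{-9/2}<1/4$. The blocks are independent, so by Hoeffding's inequality at least half of them vote with probability at most $e^{-B/8}\le\alpha/(pK)$. A union bound over $(j,e)$ proves (i).

**Part (ii).** Let $j\in\mathcal S$, take the stated environment, and put $m=\mathbb ED$. Choose $o$ with $o\in\mathcal O$ or $-o\in\mathcal O$ such that $\mathbb E[D\,o(T,T')]\ge0.9\gamma_0m$. Chebyshev's and Markov's inequalities give
$$\mathbb P\Bigl(\sum_iD_i\,o(T_i,T_i')\le0.6\,b\gamma_0m\Bigr)\le\frac{\kappa}{0.09\,b\gamma_0^2}\le\frac1{90},\qquad\mathbb P(R^2\ge8b\kappa m^2)\le\frac18 .$$
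Outside these events,
$$36R^2<288\,b\kappa m^2\le0.288\,(b\gamma_0m)^2<(0.6\,b\gamma_0m)^2,$$
so the block votes. Each block thus fails to vote with probability below $1/4$, and $j$ is missed with probability at most $e^{-B/8}$. Together with those in part (i) there are at most $pK$ error events, which proves (ii).

We also verify the constants quoted after the theorem. For $\varepsilon\le1$ we have $2\Phi(\varepsilon/2)-1\ge\varepsilon\Phi'(1/2)\ge\varepsilon/3$. For $G\sim\mathcal N(a,v)$ we have $\mathbb E|G|\ge\max(|a|,\sqrt{2v/\pi})$, so $\mathbb EG^2\le(1+\pi/2)(\mathbb E|G|)^2\le3(\mathbb E|G|)^2$.

**Part (iii).** Let $\mathbb P_j$ be the law of the observations when $\mathcal S=\{j\}$, $\Gamma=0$, $\mu_C=0$, $\Sigma_C=I$, all noise variances are one, and $w_C=w\mathbf 1$ with $w>0$.

Under $\mathbb P_1$, the disjoint events $A_k=\{\text{the output is }\{k\}\}$, $k\ge2$, have total probability at most $\alpha$. So some $k$ has $\mathbb P_1(A_k)\le\alpha/(p-1)$, while $\mathbb P_k(A_k)\ge1-\alpha$. The data processing inequality gives
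$$\mathrm{KL}(\mathbb P_k\|\mathbb P_1)\ge(1-\alpha)\ell-\log2\ge\ell/4,\tag{9}$$
using $\alpha\le1/4$ and $\ell\ge\log4$.

The features contribute $n\sum_e\beta_e^2\le(K-1)n\varepsilon^2$ to this divergence. Each label contributes $\frac12w^2\,\mathbb E(X_1-X_k)^2\le\frac12w^2(2+\varepsilon^2)$. Letting $w\downarrow0$ proves (iii).

**Part (iv).** Use the same models, for which (9) still holds. Let $F_\theta$ be the law of $|N+\theta|$ with $N\sim\mathcal N(0,1)$. The observations $D/\sqrt2$ are independent. Their law is $F_0$ for a causal feature, and $F_\theta$ with $\theta=\beta_e/\sqrt2$ for the spurious one.

We have $\log(dF_\theta/dF_0)(x)=G(x)-\theta^2/2$, where $G(x)=\log\cosh(\theta x)$. Since $G$ is even and $G''\le\theta^2$, Taylor's theorem gives
$$\mathrm{KL}(F_\theta\|F_0)+\mathrm{KL}(F_0\|F_\theta)=\mathbb E[G(N+\theta)-G(N)]\le\theta^4/2\le\varepsilon^4/8 .$$
Only features $1$ and $k$ differ between the two models, and they contribute these two divergences. So $\mathrm{KL}(\mathbb P_k\|\mathbb P_1)\le(K-1)n\varepsilon^4/8$. Comparison with (9) proves (iv). ∎

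### A.3 Full Proof of Theorem 4.3

**Part (i).** In (6), $\mathrm{CSR}_2$ is constant. A non-degenerate schedule has two different non-reference shifts, so $\mathrm{CSR}_1$ is not constant. ∎

**Part (ii).** Sufficiency is the NSR theorem. For necessity, fix $j$, $x\in\mathbb R^p$ and $\sigma>0$. Consider the linear SCM with
$$\mathcal S=\{j\},\quad\Gamma=0,\quad\mu_C=x_{-j},\quad\Sigma_C=\sigma^2I,\quad\sigma_S=\sigma,\quad\beta_r=x_j.$$
An environment with $\beta_e=x_j+a$ has $X=x+a\mathbf e_j+\sigma N$, where $N\sim\mathcal N(0,I_p)$. Whenever $|a|\ne|a'|$, the non-reference offsets $(a,a',\dots,a')$ form a non-degenerate schedule.

*Step 1 (affine along coordinate lines).* Let $c_\sigma(a)$ be $\mathrm{CSR}_j$ at offset $a$, and put $g(a)=\hat f(x+a\mathbf e_j)$. By dominated convergence $c_\sigma$ is continuous, and $c_\sigma(a)\to|g(a)-g(0)|$ as $\sigma\downarrow0$. Since $\mathrm{NSR}_j>0$ for all the schedules above,
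$$c_\sigma(a)\ne c_\sigma(a')\quad\text{whenever }|a|\neq|a'|.\tag{10}$$

Suppose $g'(0)\ne0$. Then there is $a_0>0$ with $c_\sigma(\pm a_0)>c_\sigma(0)$ for all small $\sigma$. By (10), the continuous function $c_\sigma$ is injective on each closed half-line from $0$. It therefore increases strictly with $|a|$ on each of them.

If $c_\sigma(a)<c_\sigma(-a)$ for some $a\neq0$, the intermediate value theorem gives $a'$ strictly between $0$ and $-a$ with $c_\sigma(a')=c_\sigma(a)$. This contradicts (10), so $c_\sigma$ is even.

Letting $\sigma\downarrow0$, we find that $|g(a)-g(0)|$ is even and non-decreasing in $|a|$. As $g'(0)\ne0$, it is positive for all $a\ne0$, and $g(a)-g(0)$ has opposite signs on the two half-lines. Hence $g(a)+g(-a)=2g(0)$.

The same argument applies at $x+t\mathbf e_j$ for small $t$, because $g'$ is continuous. So
$$g(t+a)+g(t-a)=2g(t)\qquad\text{for all }a\text{ and all small }t.$$
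Applying $\partial_t+\partial_a$ at $t=0$ gives $g'(a)=g'(0)$.

Thus $\hat f$ is affine on any coordinate line along which its derivative is somewhere non-zero. It is constant on the other coordinate lines. By induction on $p$, it is a polynomial of degree at most one in each variable.

*Step 2 (no interactions).* Let $i\ne j$, so that $i$ is causal. By Step 1, $\partial_i\hat f$ does not depend on $x_i$. Independence of the coordinates gives, at offset $a$,
$$\mathrm{CSR}_i=\frac{2\sigma}{\sqrt\pi}\,\mathbb E\bigl|\partial_i\hat f(x+a\mathbf e_j+\sigma N)\bigr| .$$
Since $\mathrm{NSR}_i=0$ for the offsets $(a,0,\dots,0)$ with $a\neq0$, this does not depend on $a$. Divide by $\sigma$ and let $\sigma\downarrow0$. Then the affine function $a\mapsto\partial_i\hat f(x+a\mathbf e_j)$ has constant absolute value, so $\partial_j\partial_i\hat f(x)=0$.

As $i,j,x$ were arbitrary, $\hat f$ is affine. A zero weight $\hat w_j$ would make $c_\sigma$ vanish identically, contradicting (10). ∎

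**Part (iii), sufficiency.** Let $M\ge L+1$. Put $C_j(e,e')=\mathbb E|\hat f(Z,T)-\hat f(Z,T')|$, with $Z$ as in a swap and independent $T\sim P_j^e$, $T'\sim P_j^{e'}$. These numbers are finite and output-only. Declare $j$ causal if and only if
$$\Delta_j(e):=2C_j(e,r)-C_j(e,e)-C_j(r,r)=0\quad\text{for all }e.$$
Causal features satisfy this condition. With $A_{z,v}=\{t:\hat f(z,t)>v\}$, the cut decomposition gives the energy identity
$$\Delta_j(e)=2\,\mathbb E\int\bigl(P_j^e(A_{Z,v})-P_j^r(A_{Z,v})\bigr)^2\,dv .$$

Suppose a spurious $j$ satisfies the condition. Then for almost every $(z,v)$, the number $P_j^e(A_{z,v})$ is the same for all $e$. Since $\hat f$ depends on coordinate $j$ and the Gaussian densities are positive,
$$0<C_j(r,r)=2\,\mathbb E\int P_j^r(A_{Z,v})\bigl(1-P_j^r(A_{Z,v})\bigr)\,dv.$$
So some $A=A_{z,v}$ has $P_j^e(A)=c\in(0,1)$ for all $e$. After modification on a null set, $\mathbf 1_A-c$ never vanishes and changes sign exactly at points $t_1<\dots<t_k$, where $1\le k\le L$.

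Choose $k+1$ environments with distinct shifts. Some non-trivial linear combination $\phi$ of their densities for $X_j$ vanishes at $t_1,\dots,t_k$. Up to a positive smooth factor, $\phi$ is a combination of $k+1$ exponentials with distinct real exponents. By Rolle's theorem and induction, it has at most $k$ real zeros counted with multiplicity.

So $\phi$ changes sign at each $t_i$ and has no other zeros. Hence $\int(\mathbf 1_A-c)\phi\ne0$. But $\mathbf 1_A-c$ integrates to zero against each of the densities, a contradiction.

**Part (iii), necessity.** Let $M\le L$. The Hobby–Rice theorem states that for any $M$ integrable real functions on $[0,1]$, some $\{\pm1\}$-valued step function with at most $M$ jumps is orthogonal to all of them. Apply it to the $M$ densities $\mathcal N(\beta_e,1)$ after the change of variable $t\mapsto\Phi(t)$. We obtain a set $A\subset\mathbb R$ whose indicator has at most $M$ jumps and which has probability $1/2$ under each of these laws.

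Take $\hat f(x)=\sum_{i=1}^p\mathbf 1_A(x_i)$, which lies in $\mathcal F_L$. For any partition into non-empty classes, take $\Gamma=0$, $\mu_C=\beta_r\mathbf 1$, $\Sigma_C=I$ and $\sigma_S=1$. Over all coordinates, records and environments, the bits $\mathbf 1_A(X_i)$ are then independent and uniform.

The outputs at spliced inputs are fixed functions of these bits, so their joint law is the same for every partition. Since $p\ge2$ there are at least two partitions, and no output-only rule is correct for both. ∎
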